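# Exact Constants and the Value of a Shared Coin in Noninteractive Fuzzy Set Estimation with Unknown Smoothness at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy set estimator records one random bit about each covariate. We study all noninteractive schemes that record one of $q=o(\log n)$ symbols per observation. The target is the value at a point of $\mathbb R^d$ of a density, or of a regression function with Gaussian errors, observed responses and a regular design. The pointwise Hölder constant and the variance factor are known, but the exponent $\beta$ is only known to lie in a compact subinterval of $(0,2]$. We prove that the adaptive mean square error has order $[\log^2n/((q-1)n)]^{2\beta/(2\beta+d)}$, and we determine exactly which continuous profiles of leading constants can be attained. They are attained by thinning with a membership function that varies on a logarithmic scale. One random variable shared by all observations multiplies the effective sample size by exactly $2+d/(2\beta)$. We also show that the adaptive rate for unquantized data is recovered if and only if $q$ is at least of order $\log n$.

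## 1. Introduction

Thinned point processes offer an alternative to kernel weights in nonparametric estimation. In the method of Falk and Liese [1], each observation is assigned at random to a neighborhood of the point of estimation, with a probability given by a membership function $\varphi_n$. The regression estimator of this kind studied by Fajardo [2] is

$$\widehat r_n=\frac{\sum_{i=1}^nY_iU_i}{\sum_{i=1}^nU_i},\qquad U_i=\mathbb 1\{V_i\le\varphi_n(X_i)\},\tag{1.1}$$

where the $V_i$ are uniform on $[0,1]$ and $\varphi_n(x)=\varphi((x-x_0)/b_n)$.

For known smoothness, a fuzzy neighborhood brings no gain in the error formula of [2]. The bound $0\le\varphi\le1$ implies $\int u^2\varphi\ge(\int\varphi)^3/12$. Hence the factor depending on $\varphi$ in [2, (3.7)] is at least $(1/12)^{2/5}$, with equality for the indicator of a centered interval. The Epanechnikov kernel has the smaller factor $(9/125)^{2/5}$, so the comparison [2, (3.30)] does not hold. We show that membership degrees do become useful when the smoothness is unknown, and we determine the best that can then be done.

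With complete data, Lepskii [3] and Brown and Low [4] showed that unknown smoothness replaces $n$ by $n/\log n$ in the pointwise risk. Exact constants were found by Lepski and Spokoiny [5] and by Tsybakov [6]. With few bits per observation, rates for global losses were obtained by Barnes et al. [7] and by Acharya et al. [8], whose estimator adapts up to logarithmic factors. Szabó and van Zanten [9] and Cai and Wei [10] studied the communication needed for adaptation under global losses. Liu [11] found pointwise rates for two terminals and known smoothness. The closest adaptive result appears to be that of Cai et al. [12], who determined the logarithmic cost of pointwise adaptation under differential privacy, up to constants. Shared randomness is known to improve distributed testing (see Acharya et al. [13]). We know of no published determination of the pointwise adaptive rate, or of its constants, for the schemes considered here.

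Our main result is an integral inequality that is necessary and sufficient for a profile of constants to be attainable. The lower bound allows arbitrary noninteractive messages and arbitrary estimators. It combines the two-point argument of [3, 4] with a sharp inequality for the information that one symbol carries over all scales together. The upper bound keeps the thinning in (1.1), uses weights that depend on the $V_i$, and selects a scale by the rule of Goldenshluger and Nemirovski [14]. As in [5], the kernel is matched to a least favorable function. Interactive schemes and exponents above two are not treated.

Section 2 defines the schemes and the models. Section 3 states the main result, Theorem 3.1, and constructs the optimal thinning functions. Section 4 evaluates the constants in an example, and Section 5 gives the proofs.

## 2. Thinning Schemes and Their Adaptive Risk

We first enlarge the class of estimators (1.1). The point of estimation is $0\in\mathbb R^d$.

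**Definition 2.1.** Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Let $W,V_1,\dots,V_n$ be independent, uniform on $[0,1]$, and independent of the data. A *scheme with $q$ symbols* consists of measurable messages

$$U_i=u_i(X_i,Y_i,V_i,W)\in\{0,\dots,q-1\}\tag{2.1}$$

and an estimator $\widehat\theta$, which is any measurable function of $W$ and of the records $O_i=(U_i,V_i,Y_i)$. We call $W$ the *shared coin*. The scheme is *independent* if the $u_i$ do not depend on $W$.

Fix $L,M,\rho>0$ and $0<\beta_{\min}<\beta_{\max}\le2$. We use pointwise Hölder classes of the type studied by Sacks and Ylvisaker [15] and Fan [16].

**Definition 2.2.** A measurable function $r$ is *$\beta$-smooth* if $|r(0)|\le M$ and, for some vector $\theta'$ with $|\theta'|\le M$,

$$|r(x)-r(0)-\theta'\cdot x|\le L|x|^\beta,\qquad |x|\le\rho.\tag{2.2}$$

Conditions (C1)–(C2) below describe the regression model, and (C3) describes the density model.

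(C1) $Y=r(X)+\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon$ is standard normal and independent of $X$. The function $r$ is $\beta$-smooth, and the target is $\theta=r(0)$.

(C2) $X$ has a fixed density $f$, continuous and positive at $0$, with $f(x)-f(-x)=o(|x|^{\beta_{\max}-1})$ as $x\to0$. The number $v=\sigma^2/f(0)$ is known.

(C3) There are no responses, $X$ has a $\beta$-smooth density $f$, and the target is $\theta=f(0)$. The ball of radius $\rho$ has volume at most $1/M$. We put $v=M$.

(C4) The number of symbols satisfies $2\le q=q_n=o(\log n)$.

The symmetry requirement in (C2) is automatic if $\beta_{\max}\le1$. It also holds if $f$ is Lipschitz and $\beta_{\max}<2$, or if $\nabla f(0)=0$.

Let $\kappa$ be the volume of the unit ball and $t(x)=\kappa|x|^d$. The map $t$ carries Lebesgue measure on $\mathbb R^d$ to Lebesgue measure on $[0,\infty)$. For $0<a<1$, put

$$\gamma_a=\frac{1-a}{2a},\qquad L_a=L\kappa^{-\gamma_a},\qquad A_a=\int_0^1(1-u^{\gamma_a})^2du=\frac{(1-a)^2}{1+a}.\tag{2.3}$$

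We index smoothness by $\alpha=d/(2\beta+d)$, so that $L|x|^\beta=L_\alpha t(x)^{\gamma_\alpha}$. As $\beta$ ranges over $[\beta_{\min},\beta_{\max}]$, the index ranges over an interval $\mathcal A=[\alpha_0,\alpha_1]$, where $\alpha_0$ corresponds to $\beta_{\max}$. Let $\mathcal P_\alpha$ be the set of laws with smoothness $\beta$ in the model considered.

**Definition 2.3.** For a continuous function $c:\mathcal A\to(0,\infty)$, put

$$\psi_\alpha^2=\left(\frac{L_\alpha}{\gamma_\alpha+1}\right)^{2\alpha}\left(\frac{2v\,c(\alpha)}{A_\alpha N}\right)^{1-\alpha},\qquad N=\frac{(q-1)n}{\log^2n}.\tag{2.4}$$

The profile $c$ is *attainable* if some sequence of schemes satisfies

$$\limsup_{n\to\infty}\ \sup_{\alpha\in\mathcal A}\ \sup_{P\in\mathcal P_\alpha}\ \psi_\alpha^{-2}\,\mathbb E_P(\widehat\theta-\theta)^2\le1.\tag{2.5}$$

## 3. Statistical Methodology

We now characterize the attainable profiles and construct schemes that attain them. The proofs are in Section 5.

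**Theorem 3.1.** *Assume (C4), and either (C1)–(C2) or (C3). Let $c$ be positive and continuous on $\mathcal A$.*

*(a) The profile $c$ is attainable by independent schemes if and only if*

$$\int_{\alpha_0}^{\alpha_1}\frac{a-\alpha_0}{c(a)}\,da\le1.\tag{3.1}$$

*(b) The profile $c$ is attainable with a shared coin if and only if*

$$\int_{\alpha_0}^{\alpha_1}\frac{1-a}{2-a}\cdot\frac{a-\alpha_0}{c(a)}\,da\le1.\tag{3.2}$$

With one bit, adaptation therefore costs $\log^2n$ instead of $\log n$. Each further symbol is worth $n$ further one-bit observations. Moreover, $(2-\alpha)/(1-\alpha)=2+d/(2\beta)$, so the shared coin multiplies the effective sample size by this factor, at all exponents simultaneously.

**Corollary 3.2.** *Assume (C1)–(C2) or (C3), and let $q_n\ge2$ be arbitrary. With or without a shared coin, there are schemes with mean square error $O((\log n/n)^{1-\alpha})$, uniformly in $\alpha\in\mathcal A$ and $P\in\mathcal P_\alpha$, if and only if $\liminf q_n/\log n>0$.*

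We first construct the thinning function. Fix $\eta\in(0,1/2)$ such that $\mathcal A_\eta=[\alpha_0-2\eta,\alpha_1+2\eta]\subset(0,1)$. Extend $c$ by its endpoint values, and put $\omega(a)=a-\alpha_0+3\eta$. In case (a), let $\Xi\equiv1$. In case (b), let

$$\Xi(a)=\max\left\{\eta,\ \big[2\operatorname{dist}(W+a/\delta,\mathbb Z)\big]^{1/(1-a)}\right\},\tag{3.3}$$

where $\delta>0$ is small and does not depend on $n$. Define a probability density on $\mathcal A_\eta$ by

$$p(a)=\frac{\omega(a)\Xi(a)}{D\,c(a)},\qquad D=\int_{\mathcal A_\eta}\frac{\omega\,\Xi}{c},\tag{3.4}$$

and let $F$ be its distribution function. The membership function and the messages are

$$\varphi_n(x)=F\left(\frac{\log(1/t(x))}{\log n}\right),\qquad U_i=\sum_{l=0}^{q-2}\mathbb 1\left\{\frac{l+V_i}{q-1}\le\varphi_n(X_i)\right\}.\tag{3.5}$$

For $q=2$ this is the thinning rule of (1.1). Put $\Gamma_{il}=F^{-1}((l+V_i)/(q-1))$ and $S_{il}=n^{-\Gamma_{il}}$. Then $U_i>l$ exactly when $X_i$ lies in the centered ball of volume $S_{il}$.

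To construct the estimator, let $a_j=\alpha_0-\eta+j\eta/\log n$ and $h_j=n^{-a_j}$. Let $J$ be the last index with $a_j\le\alpha_1+\eta$, and let $m=\lceil\sqrt{\log\log n}\rceil$. For $0\le j\le J+m$, define

$$K_j(u)=(1-u^{\gamma_{a_j}})\mathbb 1_{[\eta,1]}(u),\qquad H_{ij}=\sum_{l=0}^{q-2}\mathbb 1\{U_i>l\}\frac{K_j(S_{il}/h_j)}{p(\Gamma_{il})}.\tag{3.6}$$

Put $\mu_j=Nh_j\log n\int K_j$. The estimators at scale $j$, for regression and for a density respectively, are

$$\widehat\theta_j=\frac{\sum_iH_{ij}Y_i}{\sum_iH_{ij}},\qquad \widehat\theta_j=\frac{\sum_iH_{ij}}{\mu_j},\tag{3.7}$$

with $0/0=0$. Let $I_j=[\widehat\theta_j-w_j,\widehat\theta_j+w_j]$, where

$$w_j=(1+2\eta)s_j\sqrt{2\omega(a_j)\log n},\qquad s_j^2=\frac{v\int K_j^2}{Nh_j\,p(a_j)\left(\int K_j\right)^2\log n}.\tag{3.8}$$

Let $\widehat\jmath$ be the least $j\ge0$ for which $I_j,\dots,I_J$ have a common point. The final estimator $\widehat\theta$ is the projection onto $[-M,M]$ of

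$$\frac1m\sum_{k=1}^m\widehat\theta_{\widehat\jmath+k}.\tag{3.9}$$

We will show that these schemes attain $c$ when $\eta$ tends to zero slowly enough.

*Remark 3.3.* The effect of the coin can be explained informally. If a feature of the function is detected, (3.9) moves to finer scales and removes its bias. A feature of height $z$ therefore costs $z^2$ times the probability of missing it. The coin makes the detection threshold random, in such a way that this probability is about $\psi_\alpha^2/z^2$ for large features. This needs fewer observations on average than a fixed threshold $\psi_\alpha$.

## 4. A Numerical Example

Let $d=1$, $L=v=1$ and $1/2\le\beta\le2$, so that $\mathcal A=[0.2,0.5]$. The smallest constant profile allowed by (3.1) is $c=0.045$. As $\eta\to0$, the corresponding membership function becomes

$$\varphi_n(x)=\frac1{0.09}\left(\frac{\log(1/(2|x|))}{\log n}-0.2\right)^2,\qquad n^{-1/2}\le2|x|\le n^{-1/5},\tag{4.1}$$

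with value one closer to the origin and zero farther away. With a shared coin, the profile $0.045/(2+1/(2\beta))$ gives equality in (3.2). Table 1 lists the resulting constants. They are evaluations of (2.4) and do not describe finite samples.

**Table 1:** Values of $N^{1-\alpha}\psi_\alpha^2$ for the two profiles.

| $\beta$ | Independent scheme | Shared coin | Sample size factor |
|---|---|---|---|
| 1/2 | 0.346 | 0.200 | 3 |
| 1 | 0.166 | 0.090 | 5/2 |
| 2 | 0.089 | 0.047 | 9/4 |

## 5. Proof of Theorem 3.1

The letter $C$ denotes constants that do not depend on $n$ or $W$. For large $n$ we have $n/\log^2n\le N\le n$.

### 5.1. The Information in One Symbol

For $a\in\mathcal A$, define

$$G_a(u)=\big(1-(\gamma_a+1)u^{\gamma_a}\big)\mathbb 1_{[0,1]}(u),\qquad e_a(t)=\frac{G_a(t/h)}{\sqrt{hA_a}},\quad h=n^{-a}.\tag{5.1}$$

Direct integration gives

$$\int_0^1G_a=0,\qquad \frac1{A_a}\int_0^1G_a(zu)G_a(u)\,du=\frac{\gamma_a+1}{2}\,z^{\gamma_a},\quad0\le z\le1.\tag{5.2}$$

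**Lemma 5.1.** *There is a constant $C$ such that every integrable $\phi:(0,\infty)\to[0,1]$ satisfies*

$$\log n\int_{\mathcal A}\left(\int\phi\,e_a\right)^2da\le\left(1+\frac C{\log n}\right)\int\phi.\tag{5.3}$$

*Proof.* For $h>0$, let $a(h)$ be the point of $\mathcal A$ nearest to $\log(1/h)/\log n$. The left side of (5.3) is at most

$$\int_0^\infty\left(\int\phi(t)G_{a(h)}(t/h)\,dt\right)^2\frac{dh}{h^2A_{a(h)}}=2\iint_{s<t}\phi(s)\phi(t)k(s,t)\,ds\,dt,$$

where the substitution $h=t/u$ gives

$$k(s,t)=\frac1t\int_0^1\frac{G_{a(t/u)}(us/t)\,G_{a(t/u)}(u)}{A_{a(t/u)}}\,du.$$

Fubini's theorem applies because the last integrand is bounded and $\int_0^t\phi\le t$.

The functions $G_a(u)$ and $1/A_a$ are Lipschitz in $a\in\mathcal A$, uniformly in $u$. Also, $|a(t/u)-a(t)|\le\log(1/u)/\log n$. With $\gamma=\gamma_{a(t)}$, identity (5.2) therefore yields

$$k(s,t)\le\frac1t\left[\frac{\gamma+1}2\left(\frac st\right)^\gamma+\frac C{\log n}\right].$$

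Since $0\le\phi\le1$, we get $2\int_0^t\phi(s)k(s,t)\,ds\le1+C/\log n$. Integrating against $\phi(t)$ proves (5.3). □

### 5.2. Necessity

Suppose that (2.5) holds. Let $P_0\in\mathcal P_{\alpha_0}$ be given by $r=0$ in the regression model. In the density model, let it be given by a fixed density $f$ equal to $M$ on $\{|x|\le\rho\}$. Write $\theta^0$ for its target value. Put $Z=Y/\sigma^2$ and $Z=-1/M$ in the two models respectively. Under $P_0$, the variable $Z$ is independent of $X$, and $f(0)\mathbb E_0Z^2=1/v$. Define

$$\pi_n(a)=\frac{v\log n}{(q-1)n}\sum_{i=1}^n\mathbb E_0\Big[\big(\mathbb E_0[e_a(t(X_i))Z_i\mid O_i,W]\big)^2\,\Big|\,W\Big].\tag{5.4}$$

This is a function of $W$, and it is nonrandom for independent schemes.

*Step 1: the integral of $\pi_n$.* Given $(Y_i,V_i,W)$, the message partitions $\mathbb R^d$ into at most $q$ cells $B$. The $i$th term of the sum in (5.4) is the conditional expectation, given $W$, of

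$$Z_i^2\sum_BQ_B(a),\qquad Q_B(a)=\frac{\big(\int_Be_a(t(x))f(x)\,dx\big)^2}{\int_Bf},$$

where null cells are omitted. Let $T=\{x:t(x)\le n^{-\alpha_0}\}$ and $\bar f=\sup_Tf=f(0)+o(1)$. The image under $t$ of the measure $\mathbb 1_{B\cap T}f\,dx$ has a density $\bar f\phi$ with $0\le\phi\le1$, and $\int_Bf\ge\bar f\int\phi$. Lemma 5.1 gives

$$\log n\int_{\mathcal A}Q_B(a)\,da\le f(0)+o(1),$$

uniformly in $B$. One cell has probability at least $1/q$. For that cell $Q_B(a)\le Cqn^{-\alpha_0}$, so its contribution is $o(1)$. At most $q-1$ cells remain. Consequently, uniformly in $W$,

$$\int_{\mathcal A}\pi_n(a)\,da\le1+o(1).\tag{5.5}$$

*Step 2: an alternative law.* Fix $a\in(\alpha_0,\alpha_1)$ and $y,\epsilon\in(0,1)$. With $h=n^{-a}$, define $b>0$ and $g$ by

$$b^2hA_a=\frac{2v\,c(a)}{yN},\qquad g(x)=b\,G_a(t(x)/h).\tag{5.6}$$

Let $P_1$ have regression function $g$, or density $f-g$. The latter is a density for large $n$, by (5.2). The target value of $P_1$ differs from $\theta^0$ by $b$.

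Consider the ratio $L_{a'}h^{\gamma_{a'}}/b$. For $a'=a$ it has order $\sqrt{N/n}$ and tends to zero. For each fixed $a'>a$ it tends to infinity. By continuity, there are $a'=a'_n>a$ with $a'_n\to a$ and

$$L_{a'}h^{\gamma_{a'}}=(\gamma_a+1)b.$$

Since $\gamma_{a'}<\gamma_a$,

$$|g(x)-g(0)|\le(\gamma_a+1)b\min\{t(x)/h,1\}^{\gamma_a}\le L_{a'}t(x)^{\gamma_{a'}}.$$

Thus $P_1\in\mathcal P_{a'}$ for large $n$. Using (2.4), (5.6) and $2a'\gamma_{a'}=1-a'$, we find

$$\psi_{a'}^2\sim(bh^{-\gamma_{a'}})^{2a'}(yb^2h)^{1-a'}\sim b^2y^{1-a}.\tag{5.7}$$

*Step 3: change of measure.* The likelihood ratio $\Lambda$ of one complete observation is $\exp(gZ-g^2/(2\sigma^2))$ for regression and $1+gZ$ for a density. In both cases,

$$\mathbb E_0(gZ)^2\le Cb^2h,\qquad\mathbb E_0|\Lambda-1|^3\le Cb^3h,\qquad\mathbb E_0(\Lambda-1-gZ)^2\le Cb^4h.$$

Given $W$, the records are independent, with likelihood ratios $1+\xi_i=\mathbb E_0[\Lambda_i\mid O_i,W]$. Conditional expectation contracts the $L^2$ and $L^3$ norms, and $nb^3h\le Cb\log^2n\to0$. Hence, by (5.4) and (5.6), uniformly in $W$,

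$$\sum_i\mathbb E_0[\xi_i^2\mid W]\le\frac{2c(a)}y\,\pi_n(a)\log n+o(1),\qquad\sum_i\mathbb E_0[|\xi_i|^3\mid W]=o(1).$$

For $\xi\ge-1$ we have $(1+\xi)^{1+\epsilon}\le1+(1+\epsilon)\xi+\frac12\epsilon(1+\epsilon)\xi^2+C|\xi|^3$. Put $\mathcal L=\prod_i(1+\xi_i)$, and let

$$\mathcal S=\left\{\pi_n(a)\le(1-\epsilon)\,y\,\frac{a-\alpha_0}{c(a)}\right\},$$

an event determined by $W$. As the $\xi_i$ are conditionally centered, for large $n$,

$$\mathbb E_0[\mathcal L^{1+\epsilon}\mathbb 1_{\mathcal S}]\le2n^{\epsilon(1-\epsilon^2)(a-\alpha_0)}.$$

Let $\mathcal E=\{|\widehat\theta-\theta^0|>\epsilon b\}$. By (2.5) and Markov's inequality,

$$P_0(\mathcal E)\le C\psi_{\alpha_0}^2/b^2\le CN^{\alpha_0}h\le Cn^{-(a-\alpha_0)}.$$

Hölder's inequality now gives

$$P_1(\mathcal E\cap\mathcal S)\le2\big[n^{(1-\epsilon^2)(a-\alpha_0)}P_0(\mathcal E)\big]^{\epsilon/(1+\epsilon)}\longrightarrow0.$$

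Outside $\mathcal E$, the error under $P_1$ is at least $(1-\epsilon)b$. So (2.5) and (5.7) imply $P_1(\mathcal E^c)\le(1-\epsilon)^{-2}y^{1-a}+o(1)$, and the same bound follows for $\mathbb P(\mathcal S)$. Replace $y$ by $y/(1-\epsilon)$ and let $\epsilon\to0$. We obtain

$$\limsup_{n\to\infty}\mathbb P\left(\pi_n(a)\le y\,\frac{a-\alpha_0}{c(a)}\right)\le y^{1-a},\qquad0<y<1.\tag{5.8}$$

*Step 4: conclusion.* For independent schemes the probability in (5.8) is zero or one, so it is eventually zero. Therefore

$$\liminf_{n\to\infty}\pi_n(a)\ge\frac{a-\alpha_0}{c(a)}.\tag{5.9}$$

Fatou's lemma and (5.5) give (3.1). With a shared coin, Fatou's lemma in $y$ gives

$$\liminf_{n\to\infty}\mathbb E\,\pi_n(a)\ge\frac{a-\alpha_0}{c(a)}\int_0^1(1-y^{1-a})\,dy=\frac{1-a}{2-a}\cdot\frac{a-\alpha_0}{c(a)}.$$

Fatou's lemma in $a$ and (5.5) then give (3.2). The whole argument also applies along any subsequence of sample sizes.

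### 5.3. Sufficiency

Assume (3.1) or (3.2), and use the corresponding scheme of Section 3 with $\eta$ fixed. All estimates below are uniform in $W$, $\alpha\in\mathcal A$ and $P\in\mathcal P_\alpha$. Constants may depend on $\eta$. The symbol $\epsilon_\eta$ denotes quantities that do not depend on $n$ and tend to zero with $\eta$.

The variable $2\operatorname{dist}(W+a/\delta,\mathbb Z)$ is uniform on $[0,1]$. In both cases, therefore,

$$\eta\le\Xi\le1,\qquad\mathbb P\big(\Xi(a)^{1-a}\le y\big)\le y\quad\text{for all }y>0.\tag{5.10}$$

In case (b), $\mathbb E\,\Xi(a)\le\eta+(1-a)/(2-a)$. Splitting $\mathcal A_\eta$ into intervals of length $\delta$ and using uniform continuity shows that $D\to\int\omega\,\mathbb E\Xi/c$ as $\delta\to0$, uniformly in $W$. We may thus fix $\delta$ so that $D\le1+\epsilon_\eta$ for every $W$. In case (a), this bound follows directly from (3.1). The densities $p$ are equicontinuous on $\mathcal A_\eta$, and bounded away from zero and infinity.

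Write $\psi=\psi_\alpha$ and $\gamma=\gamma_\alpha$. By (2.4), there is a number $h^*\asymp N^{-\alpha}$ satisfying both

$$L_\alpha(h^*)^\gamma=(\gamma+1)\psi,\qquad\psi^2h^*A_\alpha=2v\,c(\alpha)/N.\tag{5.11}$$

*Step 1: one scale.* Let $\langle\cdot\rangle_s$ denote the average over the centered ball of volume $s$. The densities of $\Gamma_{i0},\dots,\Gamma_{i,q-2}$ add up to $(q-1)p$. Hence, for large $n$ and any function $\chi$ bounded near $0$,

$$\mathbb E\Big[\sum_iH_{ij}\chi(X_i)\,\Big|\,W\Big]=Nh_j\log n\int K_j(u)\langle\chi f\rangle_{h_ju}\,du.\tag{5.12}$$

Define $\theta_j$ by replacing the sums in (3.7) with their conditional expectations. By (5.12), $\theta_j$ does not depend on $W$.

The linear term in (2.2) averages to zero in the density model. In the regression model, (C2) gives $\langle(\theta'\cdot x)f\rangle_s=o(s^{\beta_{\max}/d})=o(s^\gamma)$. Since $\langle t^\gamma\rangle_s=s^\gamma/(\gamma+1)$, we obtain

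$$|\theta_j-\theta|\le(1+o(1))\,\psi\left(\frac{h_j}{h^*}\right)^\gamma\frac{\int u^\gamma K_j}{\int K_j}.\tag{5.13}$$

A term of $H_{ij}$ can be nonzero only if $(l+V_i)/(q-1)$ lies in a certain interval of length at most $\|p\|_\infty\log(1/\eta)/\log n$. By (C4), this length is eventually less than $1/(q-1)$, so at most one term is nonzero. Thus $H_{ij}\le C$, and

$$\mathbb E\Big[\sum_iH_{ij}^2\,\Big|\,W\Big]=(f(0)+o(1))\frac{Nh_j\log n}{p(a_j)}\int K_j^2.$$

We use Bernstein's inequality [17, Theorem 2.10] in the following form. If independent variables satisfy $\sum\mathbb E|\zeta_i|^k\le\frac12k!\,\tau^2B^{k-2}$ for all integers $k\ge2$, then

$$\mathbb P\Big(\Big|\sum(\zeta_i-\mathbb E\zeta_i)\Big|>\lambda\tau+B\lambda^2/2\Big)\le2e^{-\lambda^2/2}.$$

Apply it, given $W$, to $\zeta_i=H_{ij}$. For regression, apply it also to the centered variables $H_{ij}(Y_i-\theta_j)$, whose second moments are $(\sigma^2+o(1))\mathbb E[H_{ij}^2\mid W]$. We can take $B\le C$ and $\tau^2\asymp\mu_j$, and $\mu_j$ exceeds a positive power of $n$. In particular, the regression denominator is $(f(0)+o(1))\mu_j$ except with probability $2e^{-(\log n)^2/2}$. It follows that

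$$\mathbb P\big(|\widehat\theta_j-\theta_j|>(1+\eta)\lambda s_j\mid W\big)\le Ce^{-\lambda^2/2},\qquad0\le\lambda\le\log n.\tag{5.14}$$

Let $\mathcal G$ be the event that $|\widehat\theta_j-\theta_j|\le(1+\eta)s_j\log n$ for all $j\le J+m$. Its complement has probability $O(n^{-2})$. Since $|\widehat\theta-\theta|\le2M$, the complement contributes $o(\psi^2)$ to the risk.

*Step 2: the relevant scales.* By (3.8) and (5.11),

$$w_j\asymp s_j\sqrt{\log n}\asymp(Nh_j)^{-1/2}\asymp\psi\,(h^*/h_j)^{1/2}.\tag{5.15}$$

Let $j^*$ be the last index with $h_j\ge h^*$, and put $j_\pm=j^*\pm R$. Recall that $h_{j+1}=e^{-\eta}h_j$. By (5.13) and (5.15), we can fix the integer $R$ so large that $h_{j_-}\ge h^*/\eta$ and

$$w_j\le\eta\psi\quad(j\le j_-),\qquad|\theta_j-\theta|\le\eta\min\{\psi,w_j/2\}\quad(j\ge j_+).\tag{5.16}$$

For $j_-\le j\le j_+$ we have $a_j=\alpha+o(1)$. In particular, $0\le j_-<j_+\le J$ for large $n$.

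Let $j^\circ$ be the last index with $h_j\ge\Xi(\alpha)^{-\alpha}h^*$. It belongs to $[j_-,j^*]$. The untruncated kernel $K(u)=1-u^\gamma$ on $[0,1]$ satisfies

$$\frac{\int u^\gamma K}{\int K}=\alpha,\qquad\int K^2=A_\alpha=(1-\alpha)\int K.$$

Consequently (5.13), (3.4), (3.8) and (5.11) give, for $j=j^\circ$ and large $n$,

$$\begin{aligned}|\theta_j-\theta|+w_j&\le(1+\epsilon_\eta)\,\psi\left[\alpha\Big(\frac{h_j}{h^*}\Big)^\gamma+(1-\alpha)\Big(\frac{h^*}{\Xi(\alpha)h_j}\Big)^{1/2}\right]\\&\le(1+\epsilon_\eta)\,\psi\,\Xi(\alpha)^{-(1-\alpha)/2}.\end{aligned}\tag{5.17}$$

*Step 3: the event $\widehat\jmath>j_+$.* We have $(1-\eta/2)(1+2\eta)\ge1+\eta$. So (5.14) and (5.16) imply $\mathbb P(\theta\notin I_k)\le Cn^{-\omega(a_k)}$ for $k\ge j_+$. If $\widehat\jmath=j+1$, some interval $I_k$ with $k\ge j$ misses $\theta$. Summing a geometric series gives

$$\mathbb P(\widehat\jmath=j+1)\le Cn^{-\omega(a_j)},\qquad j\ge j_+.$$

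On the intersection of this event with $\mathcal G$, the squared error is at most $C\log^2n/(Nh_j)$, by (5.15), (5.16) and $e^{\eta m}=o(\log n)$. There are $O(\log n)$ values of $j$. Their total contribution to the risk is at most

$$CN^{-1}n^{\alpha_0-3\eta}\log^3n=o(N^{\alpha_0-1})=o(\psi^2).$$

*Step 4: the event $\widehat\jmath\le j_+$.* Put

$$\Delta=\max_{k\le j_++m}|\widehat\theta_k-\theta_k|,\qquad z=|\theta_{j_-}-\theta|.$$

The number $z$ is nonrandom, and $z\le C\psi$. By (5.14) and (5.15),

$$\mathbb E[\Delta^2\mathbb 1_{\mathcal G}]\le Ce^{\eta m}\psi^2/\log n=o(\psi^2).\tag{5.18}$$

The terms $\widehat\theta_k$ of the average (3.9) are of three kinds.

- If $k\ge j_+$, the error is at most $\eta\psi+\Delta$.
- If $j_-<k<j_+$, the error is at most $C\psi+\Delta$. There are at most $2R=o(m)$ such terms.
- If $k\le j_-$, then $\widehat\jmath<k\le j_-$, so $I_k$ meets $I_{j_-}$. The error is at most $z+2\eta\psi+\Delta$.

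For large $n$, it follows that

$$|\widehat\theta-\theta|\le z\,\mathbb 1\{\widehat\jmath<j_-\}+3\eta\psi+\Delta.\tag{5.19}$$

If $\widehat\jmath<j_-$, then $I_{j_-}$ also meets $I_{j^\circ}$. If in addition $\Delta\le\eta\psi$, then (5.16) and (5.17) give

$$z\le|\theta_{j^\circ}-\theta|+w_{j^\circ}+3\eta\psi\le(1+\epsilon_\eta)\,\psi\,\Xi(\alpha)^{-(1-\alpha)/2}.$$

By (5.18), $\mathbb P(\Delta>\eta\psi)\to0$. Since $z$ is nonrandom, (5.10) yields

$$\begin{aligned}z^2\,\mathbb P(\widehat\jmath<j_-)&\le z^2\,\mathbb P\big(z^2\,\Xi(\alpha)^{1-\alpha}\le(1+\epsilon_\eta)^2\psi^2\big)+o(\psi^2)\\&\le\big((1+\epsilon_\eta)^2+o(1)\big)\psi^2.\end{aligned}$$

Apply Minkowski's inequality to (5.19) on $\mathcal G\cap\{\widehat\jmath\le j_+\}$, and add the contributions from Steps 1 and 3. The left side of (2.5) is then at most $1+\epsilon_\eta$. A sufficiently slow sequence $\eta=\eta_n\to0$ gives (2.5), which proves Theorem 3.1. □

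### 5.4. Consequences

*Proof of Corollary 3.2.* Suppose that $q_n/\log n\to0$ along a subsequence. Then $N=o(n/\log n)$ along it, and the stated error bound would make every constant profile attainable there. This contradicts Section 5.2.

Conversely, fix $\eta$ and a profile satisfying (3.1). Apart from the bound $N\le n$, Section 5.3 uses (C4) only to ensure that $H_{ij}$ has at most one nonzero term. Both properties hold when $q-1\le\nu\log n$ for a small constant $\nu>0$. If $\liminf q_n/\log n>0$, decrease $\nu$ if necessary and use only $\lfloor\nu\log n\rfloor$ symbols. Then $N\asymp n/\log n$, and the independent scheme has the required risk. □

*Remark 5.2.* The rate and Corollary 3.2 also hold over ordinary Hölder balls, although we do not claim the exact constants there. By these balls we mean the $\beta$-smooth functions that are $\beta$-Hölder on $\{|x|\le\rho\}$ with constant $L$, or have a $(\beta-1)$-Hölder gradient with constant $L$ if $\beta>1$. The upper bound holds by inclusion.

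For the lower bound, replace $G_a$ by one smooth function $G$ with integral zero, equal to one near $0$ and vanishing beyond $1$. The bound $|k(s,t)|\le C/t$ gives (5.5) with a constant on the right. In Step 2 of Section 5.2, solve $L_{a'}h^{\gamma_{a'}}=C_0b$, with $C_0$ large enough for $g$ to meet the Hölder condition. This gives (5.8) with $Cy^{1-a}$ on the right. Taking $y$ small and applying Fatou's lemma yields $\int_{\mathcal A}(a-\alpha_0)/c(a)\,da\le C$, with $C$ independent of $c$.

*Remark 5.3.* Suppose that all observations are thinned as in (1.1) with one nonrandom $\varphi_n$. If $\varphi_n$ is an indicator, or if the estimator depends only on the pairs $(U_i,Y_i)$, then no profile is attainable. Indeed, the proof of (5.9) then applies with $O_i=(U_i,Y_i)$. Let $m_n$ be the $P_0$-probability of the rarer message. Since $|e_a|\le Cn^{a/2}\mathbb 1_{[0,n^{-a}]}$,

$$\pi_n(a)\le C\log n\,\min\{m_nn^a,\ (m_nn^a)^{-1}\}+o(1).$$

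This cannot stay bounded away from zero for two different values of $a$. With a common nonrandom thinning function, the optimal adaptive rate thus requires both a fuzzy neighborhood and an estimator that uses the $V_i$.
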